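# A CLASSIFICATION OF THE ANALYTIC MODELS WHOSE LINEARLY CONSTRAINED SUBPROBLEMS REDUCE RATIONALLY TO A SEARCH IN FEW VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimizer of a conic function under linear equality constraints can be computed by arithmetic operations. We determine how far this property extends. Let $c$ be a real analytic function of $n$ variables with nonzero gradient and positively curved level surfaces. Suppose that arithmetic operations on the constraint data yield an $s$-dimensional affine subspace containing the constrained minimizer. If $n\ge 12(s+1)$, we prove that after one collinear scaling $c$ is, locally on a dense open set, a function of one quadratic and $s$ linear functions. The converse holds for generic constraints in every dimension. Consequently, if the minimizers have algebraic degree at most $D$ and $n\ge12D$, then $D-1$ linear functions suffice, and this number is sharp. For $n\ge3$, rational minimizers occur only for functions of a conic function. A model matching a generic third derivative has subproblems of degree at least $2^{\lfloor (n-1)/2\rfloor}$.

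## §1. Introduction

This paper concerns the linearly constrained subproblem

$$
\text{(SP)}\qquad \begin{array}{ll}\text{Minimize} & c(x),\\ \text{subject to} & Cx=e,\end{array}
$$

where $x\in\mathbb R^n$, the function $c$ is a local model of an objective function, and $Cx=e$ collects the active linearized constraints of a nonlinear program.

In the methods of Han [9] and Powell [16] the model is quadratic. Davidon [3] introduced the conic model

$$
c(x)=c_0+\frac{a^Tx}{1+b^Tx}+\frac12\,\frac{x^TWx}{(1+b^Tx)^2},\tag{1.1}
$$

which the collinear scaling $w=x/(1+b^Tx)$ turns into a quadratic; see also Gourgeon and Nocedal [8]. Sun [18] used (1.1) in (SP) in order to treat strongly non-quadratic objectives. A collinear scaling preserves linear constraints, so this subproblem is still solved by linear algebra. Richer models were obtained by allowing a small nonlinear problem after the linear algebra. Lukšan [12, 13] considered functions of one quadratic and one linear function, which he called extended conic functions. The tensor models of Schnabel and Chow [17] are functions of one quadratic and a few linear functions.

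All these models contain a single quadratic. We ask whether some quite different model could have equally simple subproblems. The constraints are essential to this question, since an unconstrained minimizer can be placed wherever one likes.

We show that in high dimension there is no other model. Our models are analytic, with nonzero gradient and positively curved level surfaces. If $n\ge12(s+1)$, then arithmetic operations reduce the generic subproblems to searches in $s$ variables if and only if, locally,

$$
c=F\Big(\frac{q}{\ell_0^2},\frac{\ell_1}{\ell_0},\dots,\frac{\ell_s}{\ell_0}\Big)\tag{1.2}
$$

with $q$ quadratic and the $\ell_i$ affine. The model need not be algebraic, and the number of operations is not restricted. The case $s=0$ gives the functions of a conic function. The case $s=1$, in which one exact line search is allowed, gives Lukšan's functions up to collinear scaling.

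Nie and Ranestad [15] and Maxim, Rodriguez, Wang and Wu [14] compute algebraic degrees of given optimization problems. Our question is the inverse one. The closest results known to us concern algebraic foliations of projective space. Jouanolou [10] classified those of degree one, Cerveau and Lins Neto [2] treated degree two, and the degrees of Gauss maps are studied in [1, 5]. We know of no earlier classification for arbitrary $s$, or for an arbitrary bound on the degree of (SP).

Three ideas are borrowed. The splitting (4.2) is a geometric form of a relation between degrees of Gauss maps due to Fassarella and Pereira [5]. Studying a map through the spans of the images of linear subspaces is a device from the theory of holomorphic maps between balls (Faran [4], Gao and Ng [7]). The proof of Theorem 5.2 ends with the standard argument for Jouanolou's classification.

Section 2 defines the search space of a subproblem. Section 3 gives the algorithm for the models (1.2). Section 4 proves the classification, and Section 5 applies it to the exact solution of (SP).

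Throughout, $N=n+1$. The symbol $\perp$ refers to the bilinear form $u^Tv$, also over $\mathbb C$. "Generic" means outside a proper algebraic subset.

## §2. The Subproblem and Its Search Space

A *model* is a real analytic function $c$ on a nonempty open convex set $\Omega\subset\mathbb R^n$, $n\ge2$, such that at every point $\nabla c\ne0$ and $\nabla^2c$ is positive definite on $\nabla c^{\perp}$. An analytic function with positive definite Hessian is a model near every nonstationary point. So is (1.1) when $W$ is positive definite.

We use homogeneous coordinates. Put
$$U=\{t(1,x):t>0,\ x\in\Omega\}\subset\mathbb R^N,$$
and extend $c$ to $U$ as a homogeneous function of degree zero. Let $g(X)$ and $H(X)$ be its gradient and Hessian in $\mathbb R^N$. Euler's identity gives

$$
g(X)^TX=0,\qquad H(X)X=-g(X).\tag{2.1}
$$

Hence the form $H(X)$ is positive semidefinite on $g(X)^\perp$, with null space $\mathbb RX$. The matrix $H(X)$ is nonsingular. Indeed, $Hv=0$ implies $g^Tv=0$, so $v\in\mathbb RX$, and then $v=0$ by (2.1). In particular $g$ is an open map.

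A feasible set of dimension $k$, $1\le k\le n-1$, corresponds to a linear subspace $A\subset\mathbb R^N$ of dimension $k+1$. Let $G_k$ be the Grassmannian of these subspaces. Call $A$ *admissible* if the Kuhn–Tucker conditions

$$
X\in A,\qquad g(X)\in A^\perp\tag{2.2}
$$

have a solution $X(A)=(1,x(A))\in U$. Every stationary point of $c$ along a segment is a strict local minimum. Therefore $x(A)$ is the unique minimizer of (SP) in $\Omega$.

By the implicit function theorem, the admissible subspaces form an open set on which $X(A)$ is analytic. This set is connected, because the pairs $(X,A)$ satisfying (2.2) form a Grassmann bundle over $U$.

**Definition 2.1.** Let $\mathbb K$ be the field of real rational functions on $G_k$. The *search dimension* $s_k$ and the *algebraic degree* $\delta_k$ are

$$
s_k=\dim_{\mathbb K}\operatorname{span}_{\mathbb K}\{1,x_1(A),\dots,x_n(A)\}-1,\qquad \delta_k=[\mathbb K(x(A)):\mathbb K].
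$$

Clearly $s_k+1\le\delta_k\le\infty$.

**Remark 2.2.** (a) Take the annihilator in $\mathbb K^N$ of the $\mathbb K$-linear relations among the coordinates of $X(A)$. This shows that $s_k+1$ is the least number of rational vector functions of $A$ whose span contains $X(A)$ for generic admissible $A$. The minimal span lies in $A$, since the equations of $A$ are among the relations. Thus $s_k$ is the least dimension of an affine search space that depends rationally on the constraints and contains the solution. By analyticity, it suffices to have such a space on a nonempty open set of admissible $A$.

(b) Suppose a procedure uses arithmetic operations, comparisons and real constants, and always stops with an $s$-dimensional affine space containing $x(A)$. Then $s_k\le s$. To see this, give it the constraints in reduced echelon form. It has countably many computation paths, each with a semialgebraic set of inputs. Hence one path is followed on a nonempty open set, and there the output is rational. If $c$ is a rational function, the procedure may also evaluate $c$ and its derivatives.

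**Definition 2.3.** The *conic rank* $r(c)$ is the least $s\ge0$ for which (1.2) holds on a nonempty open subset of $\Omega$, with $F$ analytic, $\deg q\le2$ and the $\ell_i$ affine.

Taking $\ell_0=1$, $\ell_i=x_i$ and $q=x_n$ shows that $r(c)\le n-1$. The next lemma expresses the rank through the gradient.

**Lemma 2.4.** *The number $r(c)+1$ is the least $m$ for which*

$$
g(X)=\lambda(X)\big(QX-L\eta(X)\big)\tag{2.3}
$$

*on a nonempty open subset of $U$. Here $Q$ is a constant symmetric matrix, $L$ is a constant $N\times m$ matrix of rank $m$, and $\lambda\ne0$ and $\eta$ are analytic.*

*Suppose (2.3) holds with $m<N$, and put $q=X^TQX$ and $y=L^TX$. Then on a smaller open set:*

(a) *the functions $q,y_1,\dots,y_m$ have independent differentials, and $\eta$ is a function of them;*

(b) *$q=\eta^Ty$, and $\eta$ is homogeneous of degree one;*

(c) *for any symmetric matrix $\Theta$, (2.3) is preserved by the substitution*

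$$
Q\to Q+L\Theta L^T,\qquad \eta\to\eta+\Theta y,\tag{2.4}
$$

*and some such substitution makes $Q$ nonsingular.*

*Proof.* Homogenize (1.2) and differentiate. This gives (2.3), with the columns of $L$ a basis of the span of the $\ell_i$. If $F$ does not depend on its first argument, take $Q=0$ and $\lambda=1$. So the least $m$ is at most $r(c)+1<N$.

Conversely, let (2.3) hold with $m<N$. By (2.1), $q=\eta^Ty$. Hence $m\ge1$, for otherwise $Q=0$ and $g=0$. Since $g$ is open, we may shrink the set so that $QX\notin\operatorname{im}L$. Then $\lambda$ and $\eta$ are uniquely determined, which gives the homogeneity in (b).

Moreover $dq,dy_1,\dots,dy_m$ are independent, and $dc$ lies in their span. Thus locally $c=\Phi(q,y)$ and $\eta=-\Phi_y/(2\Phi_q)$, which proves (a). After scaling a column of $L$, we may work near a point where $y_1=1$. There
$$c(X)=c(X/y_1)=\Phi(q/y_1^2,\,y/y_1),$$
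so $r(c)+1\le m$.

The invariance in (c) is immediate. Since $g$ is open, $\operatorname{im}Q+\operatorname{im}L=\mathbb R^N$. Hence $LL^T$ is positive definite on $\ker Q$, and $Q+\varepsilon LL^T$ is nonsingular for small $\varepsilon\neq0$. ∎

The linear dependence of $g(X)$, $QX$ and the columns of $L$ is an analytic identity, so it holds throughout $U$. Consequently, for $s=r(c)$, the same $q$ and $\ell_i$ give a representation (1.2) near every point of a dense open subset of $\Omega$.

## §3. Algorithm

Models of small conic rank have small search spaces. The following elimination is of the kind used for extended conic and tensor models [12, 17].

**Algorithm 3.1.** Let $Q$ and $L$ be as in (2.3), and let $A$ be admissible.

Step 1. Compute $A_0=\{v\in A: L^Tv=0\}$.

Step 2. Compute $R=\{X\in A: v^TQX=0\ \text{for all}\ v\in A_0\}$.

Step 3. Minimize $c(x)$ subject to $(1,x)\in R$.

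**Lemma 3.2.** *Suppose that (2.3) holds near $X(A)$ and that $L^TX(A)\ne0$. Then $X(A)\in R$ and $\dim R\le m$. Consequently $s_k\le r(c)$ for every $k$.*

*Proof.* Write $X=X(A)$. For $v\in A_0$ we have $0=v^Tg=\lambda v^TQX$, so $X\in R$.

Differentiating (2.3) gives $u^THv=\lambda u^TQv$ for $u,v\in A_0$. Since $A_0\subset g^\perp$ and $X\notin A_0$, the form $Q$ is definite on $A_0$. Therefore $\dim R=\dim A-\dim A_0\le m$.

Steps 1 and 2 are rational for generic $A$. The last assertion follows from Remark 2.2(a) and Lemma 2.4. ∎

**Remark 3.3.** If inequality constraints are present, a minimizer in $\Omega$ is either a vertex or the point $x(A)$ for the affine hull of its face. So (SP) is the problem that an active set method has to solve.

## §4. Classification

We now prove the converse of Lemma 3.2. We first show that $g$ raises the dimension of a linear subspace only by a bounded amount. This forces (2.3) with a bounded $m$. A second argument then gives the exact value of $m$.

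We use Kleiman's theorem [11] in the following form. *Let a connected algebraic group act transitively on a complex variety, and let $\Gamma$ and $\Sigma$ be reduced subvarieties of pure dimension. Then the intersection of $\Gamma$ with a generic translate of $\Sigma$ is either empty, or generically reduced and of the expected pure dimension.*

**Lemma 4.1.** *If $s_k+1\le p\le k$, then for generic admissible $A\in G_k$ the vector $g(X(A))$ lies in the span of at most $p$ rational vector functions of $A$.*

*Proof.* Write $X(A)=\sum_i t_i(A)a_i(A)$, with at most $p$ independent rational vectors $a_i(A)\in A$ and analytic $t_i$. Since $\dim A>p$, there is a nonzero rational vector $\alpha(A)\in A$ orthogonal to all the $a_i$. Then $\alpha^TX=0$.

For $v\in\mathbb R^N$, let $\partial_v$ denote differentiation at $\varepsilon=0$ along the curve $A_\varepsilon=(I+\varepsilon v\alpha^T)A$. There are rational vectors $b_i(A)$ with $\alpha^T\partial_va_i=b_i^Tv$ for all $v$. Since $\alpha^Ta_i=0$,

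$$
\alpha^T\partial_vX=\sum_i t_i\,b_i^Tv.\tag{4.1}
$$

Now differentiate (2.2). The first condition and $\alpha^TX=0$ give $\partial_vX\in A$. The second gives

$$
u^TH\,\partial_vX=-(g^Tv)(\alpha^Tu),\qquad u\in A.
$$

The form $H$ is positive definite on $A/\mathbb RX$, and $\alpha$ defines a nonzero functional on this space. So there is $z\in A$ with $u^THz=\alpha^Tu$ for all $u\in A$, and $\alpha^Tz>0$. It follows that
$$\alpha^T\partial_vX=z^TH\partial_vX=-(g^Tv)\,\alpha^Tz.$$
Comparison with (4.1) yields $g=-(\alpha^Tz)^{-1}\sum_i t_ib_i$. ∎

**Lemma 4.2.** *Let $Y$ be an irreducible complex projective variety and $\psi:Y\to\mathbb P(V)$ a morphism. Let $R\subset\Lambda\subset V$ be linear subspaces, with $\Lambda$ of codimension $b\ge1$. Suppose that the scheme $\psi^{-1}(\mathbb P\Lambda)$ is nonempty, generically reduced and of pure codimension $b$, and that its points are mapped into $\mathbb PR$. Then $\psi(Y)$ spans a subspace of $V$ of dimension at most $\dim R+b$.*

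*Proof.* Fix an ample class on $Y$. For $\Lambda'$ in a Zariski neighbourhood of $\Lambda$, the set $\psi^{-1}(\mathbb P\Lambda')$ has pure codimension $b$. Its components carry positive intersection multiplicities, and the degree of the resulting cycle does not depend on $\Lambda'$ [6, Chapters 2 and 7]. For $\Lambda$ itself all the multiplicities are one.

If in addition $\Lambda'\supset R$, then $\psi^{-1}(\mathbb P\Lambda')$ contains every component of $\psi^{-1}(\mathbb P\Lambda)$. By equality of degrees it contains nothing else.

Project the affine cone over $\psi(Y)$ to $V/R$, and let $T$ be the closure of its image. Then $T$ is an irreducible cone. We have just shown that a generic subspace of codimension $b$ in $V/R$ contains no nonzero point of the image. Hence $\dim T\le b$.

At a generic point of $\psi^{-1}(\mathbb P\Lambda)$, the variety $Y$ is smooth and the $b$ equations of $\Lambda$ have independent differentials. Near this point, lift $\psi$ to $V$ and project to $V/R$. The resulting map takes values in $T$, vanishes at the point, and has there a differential of rank at least $b$. The closed cone $T$ contains the image of this differential. Therefore $T$ is a linear space of dimension $b$. ∎

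Let $\Gamma$ be the Zariski closure, in the complex space $\mathbb P^n\times\mathbb P^n$, of the set $\{([X],[g(X)]):X\in U\}$. It is irreducible, because $U$ is connected and $g$ is analytic. Write $\dim\Gamma=n+j$, where $j\ge0$. By (2.1), $\Gamma$ lies in

$$
\mathcal I=\{([X],[\xi]):\xi^TX=0\}.
$$

This variety has dimension $2n-1$, and $GL_N$ acts on it transitively. For $A\in G_k$ put $\Sigma_A=\mathbb P(A)\times\mathbb P(A^\perp)$, a subvariety of $\mathcal I$ of dimension $n-1$.

The pairs $(z,A)$ with $z\in\Gamma\cap\Sigma_A$ form a Grassmann bundle over $\Gamma$. The real solutions of (2.2) are Zariski dense in this bundle, since they are dense in each fibre over a dense subset of $\Gamma$. We therefore have the following principle.

> **(E)** A polynomial relation among $A$, $[X(A)]$ and $[g(X(A))]$ holds for all complex $A$ at all points of $\Gamma\cap\Sigma_A$.

In particular, for generic $A$ the first components of the points of $\Gamma\cap\Sigma_A$ span at most $s_k+1$ dimensions. Under the hypothesis of Lemma 4.1, their second components span at most $p$ dimensions.

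For a real subspace $B$ meeting $U$, define $S(B)=\operatorname{span}g(B\cap U)$.

**Lemma 4.3.** *Let $p+1\le k\le n-1$ and $s_{k-1},s_k\le p-1$. Then every $B\in G_k$ meeting $U$ satisfies*

$$
\dim S(B)\le\dim B+2p-1.
$$

*Proof.* First let $B'\subset B$ be a generic real flag, with $\dim B'=k$ and $B$ admissible. On $B\times B'^\perp$ the form $\xi^TX$ has rank one. It is the product of a form in $X$ with kernel $B'$ and a form in $\xi$ with kernel $B^\perp$. Hence, as schemes,

$$
\mathcal I\cap\big(\mathbb P(B)\times\mathbb P(B'^\perp)\big)=\Sigma_{B'}\cup\Sigma_B ,\tag{4.2}
$$

where the right side is reduced. By Kleiman's theorem, the intersection $\Delta$ of $\Gamma$ with (4.2) is generically reduced of pure dimension $j$. By Lemma 4.1 and (E), applied to $B$ and $B'$, the second components of the points of $\Delta$ span at most $2p$ dimensions.

The points $([X],[g(X)])$ with $X\in B\cap U$ lie in one irreducible component $Y$ of $\Gamma\cap(\mathbb P(B)\times\mathbb P^n)$. We have $\dim Y\ge k+j$. Let $\psi$ be the second projection of $Y$, and let $\Lambda=B'^\perp$, which has codimension $k$.

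The scheme $\psi^{-1}(\mathbb P\Lambda)$ contains the point given by $X(B)$. It is a closed subscheme of $\Delta$, and each of its components has dimension at least $\dim Y-k\ge j$. Thus $\dim Y=k+j$, and the scheme is generically reduced of pure codimension $k$. Lemma 4.2 gives $\dim S(B)\le 2p+k$, as required.

This bound says that certain minors of $(g(X_1),\dots,g(X_N))$ vanish when all $X_i\in B\cap U$. The tuples $(B,X_1,\dots,X_N)$ of this kind form a connected analytic manifold. The minors vanish on a nonempty open subset of it, and therefore everywhere. ∎

**Lemma 4.4.** *Let $n\ge12p$, and let $s_k\le p-1$ for $p\le k\le4p$. Then $r(c)+1\le6p-2$.*

*Proof.* Call $\dim S(B)-\dim B$ the excess of $B$. Start with a one-dimensional $B$ meeting $U$; its excess is zero. Whenever the excess can be raised by adjoining at most two points of $U$, adjoin them.

After $t$ steps the excess is at least $t$, and $t+1\le\dim B\le 2t+1$. Lemma 4.3 excludes $t=2p$. So the process stops with $\dim B\le4p-1$. Apply Lemma 4.3 to a subspace of dimension $4p-1$ containing $B$. This shows that $S=S(B)$ has dimension at most $6p-2$.

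Let the columns of $E$ be a basis of $S^\perp$. Their number $d$ is at least $3$. The map $u(X)=E^Tg(X)$ is a submersion into $\mathbb R^d$. Because the process has stopped,

$$
\dim\operatorname{span}u(\Pi\cap U)\le2\quad\text{for every two-dimensional subspace }\Pi.\tag{4.3}
$$

We show that $u$ is a scalar function times a linear map. Choose $X_0$ with $u(X_0)\ne0$, and put $P=E^TH(X_0)$. The rows of $P$ are independent linear forms $\pi_1,\dots,\pi_d$, and $PX_0=-u(X_0)$. Choose the basis $E$ so that $\pi_i(X_0)=0$ for $i\ge2$.

Let $X\in U$ be such that $PX$ and $PX_0$ are independent, and take $\Pi=\operatorname{span}(X_0,X)$. The span in (4.3) contains both vectors, so $u(X)$ is a combination of them. By continuity,
$$u_i\pi_l=u_l\pi_i\quad\text{on }U,\qquad i,l\ge2.$$
Since $d\ge3$, the function $u_2$ vanishes where $\pi_2=0$. Thus $u_i=\lambda\pi_i$ for $i\ge2$, with $\lambda$ analytic and $\lambda(X_0)=1$.

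Near $X_0$ put $h=u_1/\lambda$. By (4.3), $h$ is a linear combination of $\pi_2,\dots,\pi_d$ on each plane on which these forms have rank two. So $v^T\nabla^2h(X)v=0$ for a dense set of pairs $(X,v)$. Thus $h$ is affine. It is homogeneous of degree one, and hence linear. We obtain, near $X_0$,

$$
E^Tg(X)=\lambda(X)\,\bar PX\tag{4.4}
$$

with a constant matrix $\bar P$. This matrix is surjective, because $u$ is a submersion.

Differentiating (4.4) gives

$$
E^THE=\lambda\,\bar PE+(\bar PX)(E^T\nabla\lambda)^T .
$$

The left side is symmetric. Hence the skew part $\beta$ of $\bar PE$, regarded as a bivector, satisfies $\beta\wedge\bar PX=0$ for all $X$ near $X_0$. Since $\bar P$ is surjective and $d\ge3$, we get $\beta=0$.

As $\bar PE$ is symmetric, there is a symmetric $Q$ with $E^TQ=\bar P$. By (4.4), $g-\lambda QX\in S$. This is (2.3) with $m=\dim S\le6p-2$, and Lemma 2.4 applies. ∎

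**Lemma 4.5.** *Suppose that (2.3) holds on a connected open set, that $N\ge2m+3$, and that the $2m$ components of $y=L^TX$ and $\eta$ are linearly independent over $\mathbb R$. Then $s_m\ge m-1$.*

*Proof.* By Lemma 2.4 we may assume that $Q$ is nonsingular and that parts (a) and (b) of that lemma hold. Let $Z\subset\mathbb C^{2m}$ be the Zariski closure of the set of points $(y,\eta)$. It is an irreducible cone, and it spans $\mathbb C^{2m}$ by hypothesis. Since $y$ and $\eta^Ty=q$ have independent differentials, $\dim Z\ge m+1$.

We first recover points of $\Gamma$ from $Z$. Put

$$
\Gamma'=\{(X,\eta)\in\mathbb C^N\times\mathbb C^m:\ (L^TX,\eta)\in Z,\ \ X^TQX=\eta^TL^TX\}.
$$

The first condition defines a variety isomorphic to $Z\times\mathbb C^{N-m}$, and $\Gamma'$ is a hypersurface in it. The form $Q$ has rank at least $N-2m\ge3$ on $\ker L^T$. So every fibre of $\Gamma'\to Z$ is an irreducible quadric of dimension $N-m-1$. As $\Gamma'$ has pure dimension, it is irreducible.

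By Lemma 2.4(a), the real points $(X,\eta(X))$ fill an open piece of the smooth real part of each fibre that they meet. These fibres lie over a Zariski dense subset of $Z$. Hence the points $(X,\eta(X))$ are Zariski dense in $\Gamma'$. It follows that

$$
([X],[QX-L\eta])\in\Gamma\quad\text{for all }(X,\eta)\in\Gamma'\text{ with }X\ne0,\ QX\ne L\eta.\tag{4.5}
$$

Now let $A\in G_m$ be generic and complex, with basis matrix $E$. Define

$$
J=E(E^TQE)^{-1}E^TL,\qquad M=L^TJ=J^TQJ.
$$

The columns of $J$ lie in $A$, and those of $L-QJ$ lie in $A^\perp$. Both matrices have rank $m$. Indeed, $m\le\dim A\le N-m$, so a generic $A$ satisfies $A^\perp\cap\operatorname{im}L=0$ and $A\cap\operatorname{im}Q^{-1}L=0$.

For an arbitrary $N\times N$ matrix $P$, the derivative of $M$ along $(I+\varepsilon P)A$ is

$$
(L-QJ)^TPJ+J^TP^T(L-QJ).
$$

This can be any symmetric matrix. So $A\mapsto M$ is dominant, and
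$$\Lambda=\{(M\eta,\eta):\eta\in\mathbb C^m\}$$
is a generic Lagrangian subspace for the standard symplectic form on $\mathbb C^{2m}$.

The symplectic group acts transitively on $\mathbb P^{2m-1}$ and on the Lagrangian subspaces. The intersection $\mathbb PZ\cap\mathbb P\Lambda$ is nonempty, because $\dim\mathbb PZ\ge m$. By Kleiman's theorem it is generically reduced of pure codimension $m$ in $\mathbb PZ$. Lemma 4.2 gives
$$2m\le\dim\operatorname{span}(Z\cap\Lambda)+m.$$
Thus $Z\cap\Lambda$ spans $\Lambda$.

For each nonzero $(M\eta,\eta)\in Z\cap\Lambda$ we have $(J\eta,\eta)\in\Gamma'$. By (4.5), $[J\eta]$ is the first component of a point of $\Gamma\cap\Sigma_A$. These vectors span the $m$-dimensional space $\operatorname{im}J$. Principle (E) now gives $s_m+1\ge m$. ∎

We can now prove the main theorem.

**Theorem 4.6.** *Let $c$ be a model, let $s\ge0$ be an integer, and assume that $n\ge12(s+1)$. The following statements are equivalent.*

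(a) *$s_k\le s$ for $1\le k\le n-1$.*

(b) *$s_k\le s$ for $1\le k\le6(s+1)$.*

(c) *$r(c)\le s$. That is, there are a quadratic $q$ and affine functions $\ell_0,\dots,\ell_s$ such that $c$ has the form (1.2) near every point of a dense open subset of $\Omega$.*

*Proof.* Lemma 3.2 shows that (c) implies (a), and (a) clearly implies (b).

Assume (b). Put $p=s+1$ and $m=r(c)+1$. Lemma 4.4 gives $m\le6p-2$, so $N\ge2m+3$. Take a representation (2.3) with this $m$ on a connected open set.

Suppose that $a^Ty+b^T\eta=0$ for constant vectors $(a,b)\ne0$. Then $b\ne0$, because $y$ fills an open set. Choose a symmetric $\Theta$ with $\Theta b=a$. After the substitution (2.4) we have $b^T\eta=0$. Then $L\eta$ stays in a subspace of dimension $m-1$, which contradicts the minimality in Lemma 2.4.

Hence Lemma 4.5 applies, and $r(c)=m-1\le s_m\le s$. ∎

Since $r(c)\le n-1$, we obtain a statement valid in all dimensions.

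**Corollary 4.7.** *For any model put $s=\max_ks_k$. Then $s\le r(c)<12(s+1)$, and $r(c)=s$ if $n\ge12(s+1)$.*

## §5. Exact Solution of the Subproblem

We turn to the algebraic degree. It is bounded, for example, if (SP) can be solved by arithmetic operations together with a fixed number of roots of polynomials of fixed degree.

**Theorem 5.1.** *Let $c$ be a model with $\delta_k\le D$ for $1\le k\le6D$, and let $n\ge12D$. Then $r(c)\le D-1$. For every $D\ge1$ and $n\ge12D$, equality is attained.*

*Proof.* The bound follows from $s_k+1\le\delta_k$ and Theorem 4.6.

For sharpness take

$$
c(x)=\frac{x^Tx}{1-x_1^2-\dots-x_{D-1}^2}
$$

on a small ball close to the origin but not containing it. In homogeneous form $c=X^TQX/X^TQ_1X$, where $Q_1$ has rank $D$.

For generic $A$, the optimal value $t$ is a root of the determinant of the form $Q-tQ_1$ on $A$. This is a nonzero polynomial in $t$ of degree at most $D$. At the solution the form is a nonzero multiple of $H$ on $A$, so $X(A)$ spans its null space. Hence $\delta_k\le D$.

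Next, $g$ is proportional to $QX-c\,Q_1X$. This is (2.3) with $m=D$ and $\eta_i=\pm c\,y_i$. A linear relation among the $y_i$ and $\eta_i$ would make $c$ linear-fractional, which it is not. Lemmas 4.5 and 3.2 give $r(c)\ge s_D\ge D-1$. ∎

When $D=1$ the restriction on $n$ can be made sharp, and only two numbers of constraints need be tested.

**Theorem 5.2.** *Let $c$ be a model with $n\ge3$. If the solution of (SP) is rational in the data for one constraint and for two constraints, then $r(c)=0$. Thus $c$ is, locally on a dense open set, a function of a conic function.*

*Proof.* For $A=\xi^\perp$, the vector $X(A)$ is proportional to a vector $P(\xi)$ of real forms of some degree $d$ without common factor. We have $\xi^TP(\xi)=0$, and $\Gamma$ is the closure of the graph of $P$.

Let $A\in G_{n-2}$ be generic and admissible. By (E), Lemma 4.1 and Kleiman's theorem, $\Gamma\cap\Sigma_A$ is a single reduced point. The line $\mathbb P(A^\perp)$ avoids the common zeros of $P$. Write its points as $\xi=t_1\xi_1+t_2\xi_2$. From $\xi^TP=0$ we get
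$$\xi_1^TP=t_2h,\qquad \xi_2^TP=-t_1h,$$
where $h$ is a binary form of degree $d-1$. Its zero scheme is $\Gamma\cap\Sigma_A$. Hence $d=2$.

Put $\omega=P(\xi)^Td\xi$ and $v(\xi)=c(X(\xi^\perp))$. At the solution $g=\mu\xi$ with $\mu\ne0$, so
$$dv=\mu\,\xi^TdX=-\mu X^Td\xi.$$
Thus $\omega$ is proportional to $dv$. Therefore $\omega\wedge d\omega=0$, and so $d\omega\wedge d\omega=0$. Also, the contraction of $d\omega$ with the radial vector field is $3\omega$.

The values of $d\omega$ thus form a linear space of decomposable 2-forms. The corresponding planes meet pairwise, so they all lie in a three-dimensional space or all contain a line. In the first case $P(\xi)$ stays in a three-dimensional space. This is impossible, because $x(A)$ fills $\Omega$ and $N\ge4$.

Hence $d\omega=d\ell\wedge\alpha$, where $\ell=a^T\xi\neq0$ and $\alpha$ has linear coefficients. Since $d\ell\wedge d\alpha=0$, we have $d\alpha=d\ell\wedge d\ell'$ for a linear form $\ell'$. So $\alpha+\ell'd\ell=d(\xi^TT\xi)$ for a symmetric matrix $T$. Contraction with the radial field gives

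$$
3P(\xi)=2(a^T\xi)\,T\xi-2(\xi^TT\xi)\,a .
$$

It follows that $X\in\operatorname{span}(Tg(X),a)$ on an open set. In particular $\operatorname{im}T+\mathbb Ra=\mathbb R^N$. Replacing $T$ by $T+\varepsilon aa^T$, we may assume that $T$ is nonsingular. Then (2.3) holds on a smaller open set, with $Q=T^{-1}$ and the single column $L=Qa$. ∎

Theorem 5.2 fails for $n=2$. The model $x_1^{4/3}+x_2^{4/3}$ on the positive quadrant has level curves that are not conics. Yet for $a_1,a_2>0$ its minimizer on the line $a^Tx=1$ is $x_i=a_i^3/(a_1^4+a_2^4)$.

A conic model can match the first two derivatives of an objective function. Our last result gives the cost of matching the third, for any model.

**Theorem 5.3.** *Let $1\le k\le(n-1)/2$, and prescribe the gradient and Hessian of a model at a point $x^0$. For a generic third derivative at $x^0$, every model having these three derivatives satisfies*

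$$
s_k=k,\qquad \delta_k\ge2^k .
$$

*The cubic Taylor polynomial, restricted to a small ball about $x^0$, has $\delta_k=2^k$.*

*Proof.* The Hessian is nondegenerate on the $(n-1)$-dimensional space $\nabla c(x^0)^\perp$. So it vanishes identically on some complex $k$-dimensional subspace $T$ of that space. The restriction of a generic cubic form to $T$ has nonzero discriminant. We assume this of the third derivative.

Extend $c$ holomorphically near $x^0$. The extended graph of $g$ still lies in $\Gamma$. On $x^0+T$, the $k$ stationarity equations begin with quadratic forms that have no common nonzero root. Their local algebra at $x^0$ therefore has dimension $2^k$. The equations have no constant or linear terms, so the $(k+1)$-dimensional space of affine functions on $x^0+T$ injects into this algebra.

Now let the complex feasible subspace $A$ vary near $x^0+T$. Since $\nabla c\neq0$, the stationarity equations define a smooth variety of pairs $(x,A)$, of the same dimension as $G_k$. Near the given pair its projection to $G_k$ is finite, and hence flat of degree $2^k$. By flatness, the affine functions also inject into the algebras of the nearby fibres. By Sard's theorem almost all these fibres are reduced.

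So for $A$ in a nonempty open set there are $2^k$ distinct nondegenerate stationary points, and they span $A$. They are first components of points of $\Gamma\cap\Sigma_A$. Principle (E) gives $s_k=k$.

Suppose $\delta_k<\infty$. Choose a real linear function $\theta$ separating the $2^k$ points for one such $A$. It then separates them for all nearby $A$. The function $\theta(x(A))$ satisfies a polynomial equation of degree at most $\delta_k$ over $\mathbb K$. By (E), all $2^k$ values of $\theta$ satisfy the same equation. Hence $\delta_k\ge2^k$.

For the Taylor polynomial, $x(A)$ and its conjugates over $\mathbb K$ are simple solutions of $k$ quadratic equations in $k$ unknowns. Bézout's theorem gives $\delta_k\le2^k$. ∎

These theorems concern the exact solution of (SP) and do not bound the cost of an approximate solution. We do not know the best constant that can replace $12$ in Theorem 4.6.
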